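# Hilbert's Metric and the Scaling of Matrices with Overlapping Marginals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For positive two-dimensional matrices, Franklin and Lorenz estimated the error of Sinkhorn's iteration in Hilbert's projective metric, with constants that depend only on the cross ratios. We show that such estimates extend to a family of marginals of a positive multidimensional matrix exactly when the family is nested, that is, consists of the root-to-leaf paths of a rooted forest. For the other acyclic families, fitted in running-intersection order, the ratio of convergence is still independent of the size and of the marginals. But convergence can be delayed by a power of the side length, even with bounded cross ratios. We determine this power when all separators have the same size and no index is common to all the marginals. For families that are not acyclic, no estimate independent of the marginals exists.

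## 1. INTRODUCTION

The paper of Franklin and Lorenz [7] has two parts. The first proves the existence of scalings of multidimensional matrices, and it allows the prescribed marginals to overlap. The second applies a theorem of Birkhoff [2] to Sinkhorn's iteration for positive two-dimensional matrices. It gives a ratio of convergence and a bound for the error in terms of the residual. Both estimates control the relative error of every entry, and their constants depend neither on the size of the matrix nor on the marginals. We ask for which of the families of marginals in the first part the theorem of the second part remains true.

Csiszár [5] proved that the iteration converges for every family. For one-dimensional marginals and a kernel bounded above and below, Carlier [3] proved geometric convergence at a ratio independent of the size, and Carlier and Laborde [4] obtained stability estimates in the maximum norm. We claim no novelty for that case. Eckstein and Lakhal [6] treated general linear constraints. Assuming bounded iterates, they proved geometric convergence of the entropy, at a ratio that depends on the angles between the constraint spaces. These estimates average over the entries. He [10] found delays linear in the size for two-dimensional matrices, assuming a spectral gap instead of a bound on the cross ratios.

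The work of Vorob'ev [13] and Haberman [9] suggests that the answer should be the acyclic, or decomposable, families. It is a smaller class. Let $N$ bound the side lengths, and let $\theta$ bound the analogue of the cross ratio defined in (2.1). There are three cases.

1. For a *nested* family, both estimates hold with constants that depend only on the family and on $\theta$.
2. For any other acyclic family, fitted in running-intersection order, $O(N^\sigma)$ sweeps halve the error. For $\theta\ge2000$, on the order of $N^w$ sweeps may be necessary, and the constant in the error bound is at least $\exp(cN^w)$. Here $1\le w\le\sigma$ are integers determined by the family.
3. For a family that is not acyclic, both estimates fail already for $N=2$ and $\theta=1$.

For example, the marginals $12,13,14$ of a four-dimensional matrix are nested. The marginals $12,23,34$ fall under the second case, with $w=\sigma=1$. There a matrix may differ from its limit by a fixed factor although every entry of its marginals is correct to $cN$ significant digits.

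In the next section we prove the upper bounds, by localizing the mean-square argument of [3] and [6]. In the last section we construct the examples. They use least squares with widely separated weights, a device familiar from Vavasis and Ye [12].

## 2. CONVERGENCE FOR ACYCLIC FAMILIES

NOTATION. $V$ is a finite set of indices, and index $i$ takes values in a set $\Omega_i$ with at most $N$ elements. A *matrix* is a positive function on $\Omega=\prod_i\Omega_i$. For $T\subset V$, a *$T$-cell* is a subset of $\Omega$ obtained by fixing $x_T=(x_i)_{i\in T}$. The marginal $B_T$ lists the sums of $B$ over the $T$-cells. We write $\operatorname{osc}f=\max f-\min f$, so that Hilbert's metric is
$$d(A,B)=\operatorname{osc}\log(A/B).$$

### *The Iteration*

Fix a family $\mathcal F=\{F_1,\dots,F_s\}$, $s\ge2$, of sets that cover $V$, none contained in another. Let $M$ be the space of sums $\sum_a g_a(x_{F_a})$. Write $A\sim B$ if $\log(A/B)\in M$, and put
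$$\theta(A)=\min_{B\sim A}\frac{\max B}{\min B}.\tag{2.1}$$
For row and column sums, $d$ restricts to the metric $\Delta$ of [7] on each equivalence class. In that case $\vartheta^{1/2}\le\theta(A)\le\vartheta^2$, where $\vartheta$ is the largest cross ratio of $A$.

The prescribed marginals $p_1,\dots,p_s$ are the $F_a$-marginals of some positive matrix. Their common sum affects no distance, and in this section we take it to be 1. Exactly one $\hat B\sim A$ has these marginals [7]. The *steps*, the *sweeps* and the *residual* are defined by
$$\Phi_aB=B\,\frac{p_a}{B_{F_a}},\qquad A_{k+1}=\Phi_s\cdots\Phi_1A_k,\qquad r(B)=\max_a d(B_{F_a},p_a),$$
with $A_0=A$. By [5], $A_k\to\hat B$.

Taking marginals does not increase $d$. Hence
$$d(\Phi_aB,\Phi_aB')\le2d(B,B'),\qquad d(\Phi_aB,B)\le r(B),\qquad r(\Phi_aB)\le2r(B).\tag{2.2}$$
In particular,
$$\text{any } j \text{ steps, in any order, move } B \text{ by at most } 2^jr(B).\tag{2.3}$$

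### *Acyclic and Nested Families*

The family is *acyclic* if it can be numbered so that each *separator*
$$S_a=F_a\cap(F_1\cup\dots\cup F_{a-1}),\qquad a\ge2,$$
lies in one earlier member. This is a running-intersection order, and we always number an acyclic family in this way. Put $S_1=\emptyset$ and $\sigma=\max|S_a|$.

Let $G$ be the graph on $V$ that joins two indices when some member contains both. We use the following standard facts [1, 11].

- The family is acyclic if and only if $G$ is chordal and every clique of $G$ lies in a member. The members are then the maximal cliques.
- In an acyclic family, the removal of any separator disconnects $G$. For $a\ne b$, some separator $S\subset F_a$ meets every path from $F_a$ to $F_b$.
- In an acyclic family, every $\nu\sim1$ with sum 1 satisfies
$$\nu=\prod_a\nu_{F_a}/\nu_{S_a}.\tag{2.4}$$
Under $\nu$, the variables $x_T$ and $x_{T'}$ are conditionally independent given $x_S$ whenever $S$ meets every path from $T$ to $T'$.

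Let $\mathcal F_i$ be the set of members that contain $i$. The family is *nested* if any two of the sets $\mathcal F_i$ are disjoint or comparable by inclusion. Such families are the root-to-leaf paths of rooted forests, and their graphs are called trivially perfect [8, 14]. In a nested family the intersections of one member with the others form a chain, so every numbering is a running-intersection order.

For the rest of this section $\mathcal F$ is acyclic and $\theta(A)\le\theta$. The letters $c,C$ denote positive constants that depend only on $\mathcal F$ and $\theta$. Let $\mu\sim1$ have the prescribed marginals. We write $E$ and $E_T$ for expectation and for conditional expectation given $x_T$ under $\mu$, and $\hat E_T$ for the latter under $\hat B$. Let $\mathcal T$ be the list $F_1,\dots,F_s,S_2,\dots,S_s$.

LEMMA 1.

(a) *One sweep takes every $\nu\sim1$ to $\mu$.*

(b) *Every $\phi\in M$ satisfies $\phi=\sum_{a\ge1}E_{F_a}\phi-\sum_{a\ge2}E_{S_a}\phi$.*

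(c) *If $\mathcal F$ is nested, $T$ and $U$ are intersections of members, and $g$ depends only on $x_T$, then $E_Ug=E_{T\cap U}\,g$.*

*Proof.* For (a), normalize $\nu$, and suppose that its first $a-1$ factors in (2.4) are those of $\mu$. Then $\nu_{S_a}=\mu_{S_a}$, so $\Phi_a$ replaces the $a$th factor by that of $\mu$ and keeps the others.

For (b), apply (2.4) to $\mu e^{t\phi}/Ee^{t\phi}$, take logarithms, and differentiate at $t=0$.

For (c), take a path from $T$ to $U$, and choose a vertex $i$ on it with $\mathcal F_i$ maximal. The sets $\mathcal F_j$ of consecutive vertices intersect, so $\mathcal F_i$ contains all of them. Thus every member containing either endpoint contains $i$, and $i\in T\cap U$. Conditional independence gives the formula. ∎

Each matrix equivalent to $A$ is within distance $\log\theta$ of some $\nu\sim1$. By (a) and (2.2), the matrices $\hat B$ and $A_k$, $k\ge1$, are within $2^s\log\theta$ of $\mu$. They have sum 1, so in particular $c\le\hat B/\mu\le C$.

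For $k\ge1$ put $f_k=f_{k,0}=\log(A_k/\hat B)$. The steps of a sweep take the form
$$\rho_{k,a}=\log\hat E_{F_a}e^{f_{k,a-1}},\qquad f_{k,a}=f_{k,a-1}-\rho_{k,a},\qquad f_{k+1}=f_{k,s}.$$
By (2.2), all these functions are bounded by $C$. Define
$$R_k=\sum_a|\rho_{k,a}|,\qquad\delta=\max|f_1|\le2^sd(A,\hat B).$$
Then $R_1\le C\delta$. We may assume $\delta>0$.

### *Estimates on a Subset*

For a nonempty $W\subset\Omega$ write $\|g\|_W^2=E(g^2\mid W)$. The constants in the next lemma do not depend on $\mu(W)$.

LEMMA 2. *There are $\gamma<1$ and $C$, depending only on $\mathcal F$ and $\theta$, with the following property. Let $W_a$ be a union of $F_a$-cells, and let $W=\bigcup_aW_a$ be nonempty. Put*
$$R_k'=\sum_a1_{W_a}|\rho_{k,a}|,\qquad R_k''=R_k-R_k'.$$
*Suppose that $K\ge\delta$ and that*
$$\|E_TR_k''\|_W\le K\gamma^k\qquad(k\ge1)\tag{2.5}$$
*for $T=V$ and for all $T$ in $\mathcal T$. Then $\|R_k\|_W\le CK\gamma^k$ for all $k\ge1$.*

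*Proof.* We choose $\gamma$ at the end; until then the constants do not depend on it. Put $\epsilon_k=K\gamma^k$, $h(t)=e^t-1-t$, and
$$D(f)=\frac1{\mu(W)}\sum_{x\in W}\hat B(x)\,h(f(x)).$$
For the bounded functions that occur, $D(f)$ lies between $c\|f\|_W^2$ and $C\|f\|_W^2$.

*Descent.* Let $f=f_{k,a-1}$ and $\rho=\rho_{k,a}$. On an $F_a$-cell, $\rho$ is constant and
$$\hat E_{F_a}\,[h(f)-h(f-\rho)]=h(\rho).$$
We use this identity on $W_a$. On $W\setminus W_a$ we use $|\rho|\le R_k''$ and $|h(f-\rho)-h(f)|\le C(|f|+|\rho|)|\rho|$. The result is
$$D(f_{k,a})\le D(f_{k,a-1})-c\|1_{W_a}\rho_{k,a}\|_W^2+C(\|f_{k,a-1}\|_W+\epsilon_k)\epsilon_k.$$
Induction on $a$ gives
$$\|f_{k,a}\|_W+\|R_k\|_W\le C(\|f_k\|_W+\epsilon_k).\tag{2.6}$$
Summing over $a$, we obtain
$$D(f_{k+1})\le D(f_k)-c\|R_k'\|_W^2+C(\|f_k\|_W+\epsilon_k)\epsilon_k.\tag{2.7}$$

*A lower bound for $R_k'$.* Fix $k$ and put
$$\phi=\sum_{l=k}^{m-1}\sum_a1_{W_a}\rho_{l,a}.$$
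This function lies in $M$ and vanishes outside $W$. Since $f_m\to0$, we can choose $m$ so large that
$$\|f_k-\phi\|_W\le\|f_m\|_W+\sum_{l\ge k}\epsilon_l\le\frac{2\epsilon_k}{1-\gamma}.\tag{2.8}$$

Let $T\in\mathcal T$, choose $a$ with $T\subset F_a$, and put $g=E_T\phi$. The matrix $\hat Be^{f_{k,a}}$ has the prescribed $F_a$-marginal, so $\sum\hat Bg(e^{f_{k,a}}-1)=0$. Also $|f_k-f_{k,a}|\le R_k$. Hence
$$\Big|\sum\hat Bg\,(e^{f_k}-1)\Big|\le CE(|g|R_k)\le CE(|\phi|\,E_TR_k)\le C\mu(W)\|\phi\|_W\|E_TR_k\|_W.$$
Because $R_k'$ vanishes outside $W$ and $E_T$ is a contraction in $L^2(\mu)$, (2.5) gives $\|E_TR_k\|_W\le\|R_k'\|_W+\epsilon_k$. By Lemma 1(b),
$$\sum\hat B\phi\,(e^{f_k}-1)\le C\mu(W)\|\phi\|_W(\|R_k'\|_W+\epsilon_k).$$
On the other hand, $c\le(e^{f_k}-1)/f_k\le C$ implies
$$\phi\,(e^{f_k}-1)\ge c\phi^2-C|\phi|\,|f_k-\phi|.$$
These two inequalities bound $\|\phi\|_W$, and with (2.8) they give
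$$\|f_k\|_W\le C\Big(\|R_k'\|_W+\frac{\epsilon_k}{1-\gamma}\Big).\tag{2.9}$$

*Conclusion.* Insert (2.9) in (2.7), and absorb the mixed term by the inequality of arithmetic and geometric means. For some $c_0\in(0,1)$,
$$D(f_{k+1})\le(1-c_0)D(f_k)+\frac{CK^2\gamma^{2k}}{(1-\gamma)^2}.$$
Choose $\gamma^2=1-c_0/2$. Since $D(f_1)\le CK^2$, induction gives $D(f_k)\le CK^2\gamma^{2k}$. Now (2.6) proves the lemma. ∎

LEMMA 3. *For $k\ge2$,*
$$|\rho_{k,a}|\le C\sum_{b\ge2:\ S_b\subset F_a}E_{S_b}(R_{k-1}+R_k).$$

*Proof.* We have
$$e^{\rho_{k,a}}-1=\hat E_{F_a}\big(e^{f_{k,a-1}}-e^{f_{k-1,a}}\big).$$
The two exponents differ by a sum of terms $\rho_{l,b}$ with $b\ne a$ and $l\in\{k-1,k\}$. So $|\rho_{k,a}|$ is at most $C$ times the sum of the corresponding $E_{F_a}|\rho_{l,b}|$. By conditional independence, each of these equals $E_S|\rho_{l,b}|$ for a separator $S\subset F_a$. ∎

### *Main Result*

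THEOREM 1. *Let $\mathcal F$ be acyclic, numbered in a running-intersection order, and let $\theta(A)\le\theta$. There are $\gamma<1$ and $C$, depending only on $\mathcal F$ and $\theta$, such that*
$$d(A_k,\hat B)\le\exp(CN^\sigma)\,\gamma^k\,d(A,\hat B)\qquad(k\ge0).$$
*If $\mathcal F$ is nested, then*
$$d(A_k,\hat B)\le C\gamma^k\,d(A,\hat B)\qquad(k\ge0).$$

*Proof.* Since $|f_k|\le\sum_{l\ge k}R_l$, it suffices to bound $R_k$ pointwise by $\delta\gamma^k$ times the stated factor.

*Nested families.* We prove, by induction on $|U|$, that
$$(E_UR_k^2)^{1/2}\le C\delta\gamma^k\tag{2.10}$$
for every intersection $U$ of members. All sets in $\mathcal T$ are such intersections.

Let $W$ be a $U$-cell. Take $W_a=W$ if $F_a\supset U$, and $W_a=\emptyset$ otherwise. On $W$, the function $R_k''$ is the sum of the $|\rho_{k,a}|$ with $F_a\not\supset U$. For such $a$, the set $F_a\cap U$ is smaller than $U$, and Lemma 1(c) gives
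$$E_U\rho_{k,a}^2=E_{F_a\cap U}\,\rho_{k,a}^2\le C\delta^2\gamma^{2k}.$$
Thus (2.5) holds for $T=V$, with $K=C\delta$. By Jensen's inequality it also holds for $T\supset U$. If $T\in\mathcal T$ and $T\not\supset U$, then
$$E_U(E_TR_k'')^2=E_{T\cap U}(E_TR_k'')^2\le E_{T\cap U}R_k^2\le C\delta^2\gamma^{2k}.$$
Lemma 2 now gives (2.10). For the smallest $U$, the intersection of all members, the argument uses no induction hypothesis. Taking $U=F_a$ in (2.10) gives $|\rho_{k,a}|\le C\delta\gamma^k$.

*Acyclic families.* Call the cells of $S_2,\dots,S_s$ *nodes*; there are at most $sN^\sigma$ of them. A node $\xi$ has *level* $t\ge0$ if $2^{-t-1}<\mu(\xi)\le2^{-t}$. Let $n_t$ be the number of nodes of level $t$, and put
$$q_t=\sum_{t'\ge t}n_{t'}2^{t-t'}.$$
Then $\sum_tq_t\le2sN^\sigma$.

We construct numbers $\delta=K_0\le K_1\le\cdots$ such that
$$E(R_k\mid\xi)\le K_t\gamma^k\qquad\text{for all }k\ge1\text{ and all nodes }\xi\text{ of level less than }t.\tag{2.11}$$
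If $n_t=0$, take $K_{t+1}=K_t$. Otherwise let $W_a$ be the union of the nodes of level at least $t$ whose separator lies in $F_a$. Then $W$ is the union of all nodes of level at least $t$.

At a point outside $W_a$, only nodes of level less than $t$ occur in the bound of Lemma 3. Together with $R_1\le C\delta$, this gives $R_k''\le CK_t\gamma^k$ everywhere. By Lemma 2, $\|R_k\|_W\le CK_t\gamma^k$.

A node $\xi$ of level $t$ lies in $W$ and satisfies $\mu(W)/\mu(\xi)\le2q_t$. Hence
$$E(R_k\mid\xi)\le(2q_t)^{1/2}\|R_k\|_W\le Ce^{q_t}K_t\gamma^k,$$
and we can take $K_{t+1}=Ce^{q_t}K_t$.

At most $sN^\sigma$ levels are occupied, so all $K_t$ are at most $\exp(CN^\sigma)\delta$. Now (2.11) and Lemma 3 give the pointwise bound. ∎

### *Error Bounds*

COROLLARY 1. *Under the assumptions of Theorem 1,*
$$d(A,\hat B)\le\exp(CN^\sigma)\,r(A).$$
*If $\mathcal F$ is nested, then $d(A,\hat B)\le Cr(A)$.*

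*Proof.* By Theorem 1, $d(A_m,\hat B)\le\frac12d(A,\hat B)$ for some $m\le CN^\sigma$, and for some $m\le C$ in the nested case. By (2.3),
$$d(A,\hat B)\le2d(A,A_m)\le2^{sm+1}r(A).\qquad∎$$

The corollary applies to every iterate. For $k\ge1$, a bound $d(A_k,\hat B)\le\epsilon$ places every entry of $\hat B/A_k$ between $e^{-\epsilon}$ and $e^\epsilon$.

NOTE. If $\theta$ is close to 1, there is no delay for any acyclic family:
$$d(A_{k+1},\hat B)\le(4^s\log\theta)\,d(A_k,\hat B).$$
To see this, use logarithmic coordinates. The derivative of a sweep at $B\sim A$ is a product of $s$ operators of the form identity minus conditional expectation, each of norm at most 2 for osc. Compare it with the derivative at a matrix $\nu\sim1$ with $d(B,\nu)\le\log\theta$. The latter vanishes on $M$, by Lemma 1(a). By (2.2), the $a$th factors differ in norm by at most $2^a\log\theta$. So the derivative at $B$ has norm at most $4^s\log\theta$ on $M$, and we integrate along the segment from $\log\hat B$ to $\log A_k$.

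## 3. FAMILIES THAT ARE NOT NESTED

Call a graph *undominated* if no vertex is adjacent to all the others. Let $\mathcal F$ be acyclic but not nested. Define $w$ as the largest vertex connectivity of an undominated induced subgraph of $G$.

We have $w\ge1$. Indeed, there are adjacent indices $u,v$, a member containing $u$ but not $v$, and a member containing $v$ but not $u$. As the members are maximal cliques, the first contains some $u'$ not adjacent to $v$, and the second contains some $v'$ not adjacent to $u$. These four indices induce a connected undominated graph.

Also $w\le\sigma$, because any two nonadjacent vertices are separated by some $S_a$. If all separators have size $\sigma$ and no index lies in every member, then $G$ itself is undominated and $\sigma$-connected, so $w=\sigma$.

We will build a long chain of small blocks of entries. An error passes from each block to the next and grows on the way, without appearing in the marginals. In the next two lemmas, $G$ is an undominated, $w$-connected chordal graph on $n$ vertices, and $\mathcal F$ is its family of maximal cliques. Constants now depend only on $\mathcal F$.

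### *The Amplifier*

Let $Y=\{-1,0,1\}^V$. Let $M_i$ be the space of functions on $Y$ spanned by the functions of $y_F$ with $i\in F\in\mathcal F$.

LEMMA 4. *There is a walk $(i_t)_{t\in\mathbf Z}$ in $G$, of some period $P$, that visits every vertex, and there are linear functions $g_0,g_1,\dots$ and weights $1\le Q_t\le594$ on $Y$, with the following properties. For $t\ge1$,*
$$g_t-g_{t-1}\in M_{i_t},\qquad g_t\perp M_{i_t}\ \text{ in }L^2(Q_t).\tag{3.1}$$
*Moreover, $|g_0|\le1$ and $\operatorname{osc}g_{kP}\ge2^{k+1}$ for all $k\ge0$.*

*Proof.* Let $\Gamma(i)$ consist of $i$ and its neighbors. For $|\lambda|\le\frac78$ define
$$\omega_\lambda(0)=1,\qquad\omega_\lambda(\pm1)=\tfrac12(23\pm24\lambda).$$
These weights lie in $[1,22]$, have sum 24, and give mean $\lambda$.

A *move* at $i$, with *source* $j\notin\Gamma(i)$, changes a linear function $\sum\alpha_ly_l$ by resetting its coefficients on $\Gamma(i)$. The change lies in $M_i$. We use two kinds of moves, each with its own weight $Q$.

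*Spreading.* Set $\alpha_l=-\alpha_j/(2n)$ for all $l\in\Gamma(i)$. Take $Q=\omega_\lambda(y_j)$ with $\lambda=\sum_{l\in\Gamma(i)}y_l/(2n)$. The new function has conditional mean zero given $y_{\Gamma(i)}$, so it is orthogonal to $M_i$.

*Amplifying.* Choose two nonadjacent neighbors $b,b'$ of $i$. Set $\alpha_b=-\frac32\alpha_j$ and $\alpha_{b'}=\frac34\alpha_j$, and set the other coefficients on $\Gamma(i)$ to zero. Take
$$Q=q(y_b,y_{b'})\,\omega_\lambda(y_j),\qquad\lambda=\tfrac78\operatorname{sign}(2y_b-y_{b'}),$$
with $q$ given below. The new function has conditional mean $\alpha_j\zeta$ given $y_{\Gamma(i)}$, where $\zeta=\lambda-\frac32y_b+\frac34y_{b'}$. With rows $y_b=1,0,-1$ and columns $y_{b'}=1,0,-1$,
$$q=\begin{pmatrix}16&1&1\\27&1&27\\1&1&16\end{pmatrix},\qquad 8\zeta=\begin{pmatrix}1&-5&-11\\-1&0&1\\11&5&-1\end{pmatrix}.$$
The entrywise product of these arrays has zero row and column sums. A clique through $i$ lies in $\Gamma(i)$ and contains at most one of $b,b'$. The other coordinates in $\Gamma(i)$ are independent of $(y_b,y_{b'})$. So the new function is again orthogonal to $M_i$. Here $1\le Q\le27\cdot22=594$.

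*The walk.* Choose $u$ with $\Gamma(u)$ maximal under inclusion. Since $G$ is connected and undominated, $u$ has a neighbor $v$ with a neighbor $v'\notin\Gamma(u)$. By maximality there is some $u'\in\Gamma(u)\setminus\Gamma(v)$, and the set $X=\Gamma(u)\cup\Gamma(v)$ lies in no $\Gamma(i)$. Start from $g_0=y_{v'}$. One period has three parts.

(1) Amplify at $u$ with $(j,b,b')=(v',u',v)$, and then at $v$ with $(j,b,b')=(u',v',u)$. Do this $J$ times. Then $\alpha_{v'}$ has been multiplied by $(9/4)^J$.

(2) Spread at $u$ from the source $v'$, and then at $v$ from the source $u'$. Now $\min_{l\in X}|\alpha_l|$ is at least $(2n)^{-2}$ times the value of $|\alpha_{v'}|$ after (1).

(3) Follow a closed walk from $v$, of at most $2n$ steps, through all the vertices. At each vertex $i$, spread from a source in $X\setminus\Gamma(i)$. Each move divides $\min_{l\in X}|\alpha_l|$ by at most $2n$.

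Choose $J$ with $(9/4)^J\ge2(2n)^{2n+2}$. Since $v'\in X$, every period at least doubles $|\alpha_{v'}|$. ∎

### *The Clock*

The next lemma gives each time $t$ its own block of the matrix.

LEMMA 5. *For all large $N$ there are sets $Z_i$ with $|Z_i|\le N/3$, a multiple $L$ of $P$ with $L/P\ge cN^w$, and points $z(0),\dots,z(L)$ of $Z=\prod Z_i$, with the following properties.*

(a) *Let $1\le t\le L$ and $F\in\mathcal F$. If $i_t\notin F$, then $z_F(t)=z_F(t-1)$. If $i_t\in F$, then $z_F(t)$ differs from $z_F(0),\dots,z_F(t-1)$.*

(b) *Some sum $\ell$ of functions of the $z_F$, $F\in\mathcal F$, satisfies $\ell(z(t))=t$, and $\ell>L$ at all other points of $Z$.*

*Proof.* Choose distinct primes $m_i$, $i\in V$, between $N/(12P)$ and $N/(6P)$. Put
$$Z_i=\mathbf Z/2Pm_i\mathbf Z,\qquad L=P\lfloor(N/12P)^w\rfloor.$$
Let $\tau_i(t)\in(t-P,t]$ be the last time up to $t$ at which the walk visits $i$. Let $z_i(t)$ be its residue in $Z_i$.

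*Decoding.* If $|S|\ge w$ and $0\le t,t'\le L$, then
$$z_S(t)=z_S(t')\quad\text{implies}\quad\tau_S(t)=\tau_S(t').\tag{3.2}$$
Indeed, the differences $\tau_i(t)-\tau_i(t')$, $i\in S$, are multiples of $2P$ at distance less than $P$ from $t-t'$. So they are all equal. Their common value is divisible by $2P\prod_{i\in S}m_i\ge2L$ and has modulus less than $L+P$. Hence it is zero.

All separators and members have at least $w$ elements, so (3.2) applies to them. This proves (a).

*Gluing.* Suppose that $z\in Z$ and that for each $a$ there is $t_a\in[0,L]$ with $z_{F_a}=z_{F_a}(t_a)$. We show that $z$ is one of the $z(t)$.

Apply (3.2) to $S_2,\dots,S_s$ in turn. This gives a single vector $\tau^*$ with $\tau^*_{F_a}=\tau_{F_a}(t_a)$ for all $a$. Each set $I_i=\{t\in\mathbf Z:\tau_i(t)=\tau_i^*\}$ is an interval that begins at $\tau_i^*$ and meets $[0,L]$. The intervals of adjacent vertices intersect.

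Call $t$ *late* if $t>\tau^*_{i_t}$. If $t$ is late, then $I_{i_t}$ lies entirely before $t$. The interval of the neighbor $i_{t+1}$ therefore begins before $t$, so $t+1$ is late too. The time $t^*=\max_i\tau_i^*$ is not late, and hence no earlier time is late. It follows that $\tau(t^*)=\tau^*$. The time $\max(t^*,0)\le L$ then lies in every $I_i$, as required.

*The function $\ell$.* Assign each vertex to one member containing it. If $z_F=z_F(t)$ with $0\le t\le L$, let $\ell_F(z_F)$ count the times in $[1,t]$ at which the walk visits a vertex assigned to $F$. This is well defined by (3.2). At all other values put $\ell_F=L+1$. By the gluing property, $\ell=\sum_F\ell_F$ satisfies (b). ∎

### *Lower Bounds*

THEOREM 2. *Let $\mathcal F$ be acyclic but not nested. There is $c>0$ such that, for all large $N$, there are a matrix $A$ with sides at most $N$ and prescribed marginals for which*
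$$\theta(A)\le2000,\qquad d(A,\hat B)=1,\qquad r(A)\le\exp(-cN^w).$$
*After at most $cN^w$ steps, in any order, the distance from $\hat B$ is still at least $\frac12$.*

*Proof.* Choose an undominated $w$-connected induced subgraph, and give a single value to every index outside it. Replacing $\mathcal F$ by the maximal cliques of this subgraph changes neither $M$ nor $r$. So we may use Lemmas 4 and 5.

Let $\Omega_i=Z_i\times\{-1,0,1\}$. For $0<\eta<1$ define
$$B_\eta(z,y)=\eta^{\ell(z)}Q(z,y),$$
where $Q(z(t),y)=Q_t(y)$ for $1\le t\le L$, and $Q=1$ elsewhere. Since $\ell\in M$, we have $\theta(B_\eta)\le594$.

*A large function with small means.* Let $\chi$ equal $g_0(y)$ where $z=z(0)$, and zero elsewhere. Let $\phi_\eta$ be the orthogonal projection of $\chi$ on $M$ in $L^2(B_\eta)$. On every cell of every member of $\mathcal F$,
$$\sum B_\eta(\phi_\eta-\chi)=0.\tag{3.3}$$
So the $B_\eta$-mean of $\phi_\eta$ on each such cell lies in $[-1,1]$.

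We claim that $\operatorname{osc}\phi_\eta\ge2^{L/P}$ for some $\eta$. Otherwise the $\phi_\eta$ are bounded. Along a sequence $\eta\to0$ they converge to some $\phi\in M$ with $\operatorname{osc}\phi\le2^{L/P}$. Put $\phi^t(y)=\phi(z(t),y)$.

Let $\eta\to0$ in (3.3) on the cells with $z_F=z_F(0)$. We find that $\phi^0-g_0$ is orthogonal to all functions of $y_F$, for every $F$. It is a sum of such functions, so $\phi^0=g_0$.

Now let $t\ge1$ and $i_t\in F$, and consider a cell with $z_F=z_F(t)$. By Lemma 5, $\chi$ vanishes on this cell, and the minimum of $\ell$ there is $t$, attained only at $z(t)$. Divide (3.3) by $\eta^t$ and pass to the limit. This gives $\phi^t\perp M_{i_t}$ in $L^2(Q_t)$. Lemma 5(a) also gives $\phi^t-\phi^{t-1}\in M_{i_t}$.

If $\phi^{t-1}=g_{t-1}$, then by (3.1) the function $\phi^t-g_t$ lies in $M_{i_t}$ and is orthogonal to it. By induction, $\phi^L=g_L$. But $\operatorname{osc}g_L\ge2^{L/P+1}$, and this contradiction proves the claim.

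Fix such an $\eta$, and put $f=\phi_\eta/\operatorname{osc}\phi_\eta$ and $\epsilon=2^{-L/P}$. Then $f\in M$ and $\operatorname{osc}f=1$. All cell means of $f$ lie in $[-\epsilon,\epsilon]$, and so $|f|\le2$.

*The matrices.* Let $\psi(t)=t/(e^t-1)$, with $\psi(0)=1$. Define
$$\hat B=B_\eta\,\psi(f),\qquad A=\hat Be^f=\hat B+B_\eta f,$$
and prescribe the marginals of $\hat B$. Then $A\sim\hat B$ and $d(A,\hat B)=1$.

From $1/\psi(t)=\int_0^1e^{tu}\,du$ we get $|(\log\psi)'|\le1$. Hence $\theta(A)\le594e<2000$. Since $\psi(f)\ge\psi(2)>\frac14$, we have $|A_F/\hat B_F-1|\le4\epsilon$ for every member $F$. For large $N$ this gives $r(A)\le9\epsilon\le\exp(-cN^w)$. The last assertion follows from (2.3). ∎

The error may also grow greatly before it decays.

COROLLARY 2. *Let $\mathcal F$ be acyclic but not nested. For all large $N$ there are data with sides at most $N$ and $\theta(A)\le594$ such that, for some $k$,*
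$$d(A_k,\hat B)\ge\exp(cN^w)\,d(A,\hat B)>0.$$

*Proof.* Keep $B_\eta$, $f$ and $\epsilon$ from the preceding proof, and now take $\hat B=B_\eta$. Let $\Lambda$ be the derivative of a sweep at $\hat B$ in logarithmic coordinates. It is the product of the operators $I-\hat E_{F_a}$. Since $|\hat E_{F_a}f|\le\epsilon$, the function $g=f-\Lambda f\in M$ satisfies $|g|\le2^s\epsilon$.

By Theorem 1, $\operatorname{osc}\Lambda^mf\le\frac12$ for some $m\le CN^\sigma$. Hence
$$\tfrac12\le\operatorname{osc}(f-\Lambda^mf)\le\sum_{k<m}\operatorname{osc}\Lambda^kg.$$
For some $k$, therefore, $\operatorname{osc}\Lambda^kg\ge\operatorname{osc}g/(2^{s+2}m\epsilon)$, and $g$ is not constant. Take $A=\hat Be^{tg}$ with $t>0$ small. ∎

The remaining case is simpler. It rests on the classical fact that, without acyclicity, positive marginals can force zero entries [9, 13].

THEOREM 3. *Suppose that $\mathcal F$ is not acyclic. For every $\epsilon>0$ there are a matrix $A$ with sides at most 2 and prescribed marginals for which*
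$$\theta(A)=1,\qquad d(A,\hat B)=1,\qquad r(A)\le\epsilon.$$

*Proof.* Either $G$ has a chordless cycle $U=\{1,\dots,m\}$ with $m\ge4$, or it has a minimal clique $U$ contained in no member, and then $|U|\ge3$. Give two values to the indices in $U$ and one value to the others. We find a nonconstant $\ell\in M$, $\ell\ge0$, that has a zero in every cell of every member.

In the first case take
$$\ell=\sum_{i=1}^{m-1}1_{x_i\ne x_{i+1}}-1_{x_1\ne x_m}.$$
It vanishes on all sequences with at most one change of value, and these meet every cell.

In the second case $M$ is the orthogonal complement of the parity character of the cube. Let $\ell$ be the indicator of two vertices of the cube that differ in exactly three coordinates. Then $\ell\in M$. Every cell contains an edge of the cube, and hence a zero of $\ell$.

Normalize so that $\operatorname{osc}\ell=1$, and put $\hat B=e^{-t\ell}$ and $A=e^{-(t+1)\ell}$. As $t\to\infty$, their marginals tend to the same positive limits. ∎

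By (2.3), the number of steps needed to halve the error in these examples is unbounded. Combining the three theorems and Corollary 1, we obtain the answer to our question.

COROLLARY 3. *Fix $\theta\ge2000$, and consider either of the estimates*
$$d(A_k,\hat B)\le C\gamma^kd(A,\hat B)\quad(\gamma<1),\qquad\qquad d(A,\hat B)\le Cr(A),$$
*for all $A$ with $\theta(A)\le\theta$ and all prescribed marginals. It holds with constants independent of $N$ if and only if $\mathcal F$ is nested. It holds for every $N$, with constants that may depend on $N$, if and only if $\mathcal F$ is acyclic. Here acyclic families are fitted in a running-intersection order.*

We close with three examples.

EXAMPLE 1. The family $\{123,\ 124,\ 15,\ 6\}$ is nested. Both estimates hold with constants that depend only on $\theta$, whatever the order of the steps within a sweep.

EXAMPLE 2. Let $\sigma\ge1$ and $n\ge2\sigma+2$. Prescribe the marginal of every set of $\sigma+1$ consecutive indices among $1,\dots,n$, and fit them from left to right. Here $w=\sigma$. For fixed $\theta\ge2000$, the number of sweeps needed to halve the error is, in the worst case, of exact order $N^\sigma$. So is the logarithm of the best constant in the error bound.

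EXAMPLE 3. The four-dimensional example in [7] prescribes the marginals $123$, $124$, $134$, $234$. This family is not acyclic. The scaling exists, but neither estimate holds uniformly in the marginals, even for $2\times2\times2\times2$ matrices.

We have not determined the exact power of $N$ when $w<\sigma$, nor the smallest $\theta$ at which the delay appears.

## REFERENCES

1. C. Beeri, R. Fagin, D. Maier, and M. Yannakakis, On the desirability of acyclic database schemes, *J. Assoc. Comput. Mach.* 30:479–513 (1983).
2. G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* 85:219–227 (1957).
3. G. Carlier, On the linear convergence of the multimarginal Sinkhorn algorithm, *SIAM J. Optim.* 32:786–794 (2022).
4. G. Carlier and M. Laborde, A differential approach to the multi-marginal Schrödinger system, *SIAM J. Math. Anal.* 52:709–717 (2020).
5. I. Csiszár, I-divergence geometry of probability distributions and minimization problems, *Ann. Probab.* 3:146–158 (1975).
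6. S. Eckstein and A. Lakhal, Exponential convergence of general iterative proportional fitting procedures, arXiv:2502.20264 (2025).
7. J. Franklin and J. Lorenz, On the scaling of multidimensional matrices, *Linear Algebra Appl.* 114/115:717–735 (1989).
8. M. C. Golumbic, Trivially perfect graphs, *Discrete Math.* 24:105–107 (1978).
9. S. J. Haberman, *The Analysis of Frequency Data*, Univ. of Chicago Press, Chicago, 1974.
10. K. He, Global Sinkhorn convergence and spectral stability of matrix scaling, arXiv:2611.08963 (2026).
11. S. L. Lauritzen, *Graphical Models*, Oxford Univ. Press, Oxford, 1996.
12. S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Programming* 74:79–120 (1996).
13. N. N. Vorob'ev, Consistent families of measures and their extensions, *Theory Probab. Appl.* 7:147–163 (1962).
14. E. S. Wolk, The comparability graph of a tree, *Proc. Amer. Math. Soc.* 13:789–795 (1962).
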